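# An Order Barrier for Trust Region Methods Based on Simple Conic Models in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract** The exact local order of the simple conic iteration of Zhou and Zhang is determined for generic $C^5$ functions of two variables, scaled so that the Hessian eigenvalues at the minimizer lie in $(0,1)$. From an open set of starting points of density one at the minimizer, five full steps eventually raise the error to the fourth power, up to bounded factors. Hence the R-order is $4^{1/5}$, and the Dennis–Moré condition fails. This order cannot be raised in general. For every $M$ there is an explicit strongly convex function on which it stays $4^{1/5}$, from such a set of starting points, for every choice of interpolating horizon vectors of norm at most $M$. The same holds for more accurate models along the last step. Conditions are given under which the trust region safeguards leave these runs unchanged.

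**Keywords** Trust region method · Simple conic model · Horizon vector · Order of convergence · Lower bound

**Mathematics Subject Classification (2010)** 65K05 · 90C30

## 1 Introduction

We are concerned with the local speed of a method for the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is smooth and has a positive definite Hessian $H$ at a local minimizer $x^*$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $d_k=x_{k+1}-x_k$.

Conic models go back to Davidon [7]. Zhou and Zhang [12] built a trust region algorithm, called NASCTR, on the simple conic model

$$\phi_k(d)=f_k+\frac{g_k^Td}{1+h_k^Td}+\frac{\gamma_k}{2}\frac{d^Td}{(1+h_k^Td)^2}, \tag{1.2}$$

whose minimizer is $-g_k/(\gamma_k+h_k^Tg_k)$. Assuming bounded horizon vectors $h_k$, they proved $\liminf\|g_k\|=0$. Their only rate result [12, Theorem 4.6] is superlinear convergence under the Dennis–Moré condition

$$\|(\gamma_kI-H)d_k\|/\|d_k\|\to0. \tag{1.3}$$

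Their $h_k$ is one convenient solution of a single linear equation. It is therefore natural to ask how fast the method really converges, and whether another solution or a more accurate model would make it faster.

In one variable, conic interpolation has order two [2]. On a quadratic function $h_k=0$, and the full step is that of Barzilai and Borwein (BB). For quadratics in the plane, the BB method has R-order $\sqrt2$ apart from exceptional starting points [1, 3]. Gu [8] recently gave a criterion for superlinear convergence on three-dimensional quadratics. Li, Jiang and Hong [10] found open sets of quadratic problems with only linear convergence for every $n\ge4$.

For nonquadratic functions, local R-linear convergence of the BB method is known [5], and Yang and Yuan [11] obtained the sharp worst-case linear factor. Interpolation stepsizes that use function values were proposed in [6]. None of these works determines the order of a conic step on a nonquadratic function of more than one variable.

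In this paper we treat $n=2$. Under a scaling of $H$ and an explicit generic condition on the derivatives of $f$ at $x^*$ (Assumption 4.1), the full-step iteration satisfies

$$C^{-1}\|x_k-x^*\|^4\le\|x_{k+5}-x^*\|\le C\|x_k-x^*\|^4\quad\text{for all large }k. \tag{1.4}$$

This holds for all $x_0$ in an open set of density one at $x^*$, meaning that the set fills a fraction tending to one of small discs around $x^*$. The R-order is thus $4^{1/5}\approx1.3195$, and (1.3) fails.

We prove (1.4) simultaneously for a class of refinements, whose choices may even use complete knowledge of $f$. This gives a lower bound for the whole class.

Section 2 defines the class, and Section 3 expands one step. Section 4 proves (1.4) and treats the safeguards. Section 5 gives the examples that establish the barrier, and Section 6 concludes.

## 2 The Algorithm and Its Refinements

For $k\ge1$ put $A=-g_{k-1}^Td_{k-1}$, $B=g_k^Td_{k-1}$ and $F=f_{k-1}-f_k$. The parameters used in [12] are

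$$\beta_k=\frac{F+\sqrt{F^2+AB}}{A},\qquad \gamma_k=\frac{2(\beta_k^2F+\beta_kB)}{\|d_{k-1}\|^2},\qquad h_k=\frac{\beta_k-1}{A}\,g_{k-1}. \tag{2.1}$$

With them, $\phi_k$ reproduces the value of $f$ and its slope along $d_{k-1}$ at $x_{k-1}$ [12, Eqs. 2.7 and 2.9]. These conditions involve the horizon $h$ only through

$$1-h^Td_{k-1}=\beta_k. \tag{2.2}$$

Let $g_k^\perp$ be the component of $g_k$ orthogonal to $d_{k-1}$. We call any sequence produced by the following scheme an *$M$-run*.

**Algorithm 1**

**Step 0.** Given $x_0$ and $M\ge0$, set $\ell_0=1$ and $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise set $x_{k+1}=x_k-g_k/\ell_k$ and increase $k$ by one.

**Step 2.** Compute (2.1) and choose any number $w_k$ with

$$|w_k|\le M\left(\|d_{k-1}\|^2+\|g_k^\perp\|\right). \tag{2.3}$$

Set $\ell_k=\gamma_k+h_k^Tg_k+w_k$ and go to Step 1.

**Remark 2.1** (1) The $0$-run is NASCTR with full steps, started from its prescribed values $\gamma_0=1$ and $h_0=0$.

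(2) The vector $h_k$ is parallel to $d_{k-1}$. So every solution of (2.2) of norm at most $M$ has the form

$$h_k+\tilde h_k,\qquad \tilde h_k^Td_{k-1}=0,\qquad\|\tilde h_k\|\le M. \tag{2.4}$$

Using it in (1.2) gives an $M$-run with $w_k=\tilde h_k^Tg_k^\perp$.

(3) The term $\|d_{k-1}\|^2$ in (2.3) allows more accurate models along the last step; see Remark 3.2.

We also need the safeguards of NASCTR. It modifies (2.1) if $F^2+AB<0$ or $\gamma_k\notin(\epsilon,1/\epsilon)$. For $k\ge1$ its radius is

$$\Delta_k=\min\left\{\Delta_{\max},\ \lambda_k\|g_k\|\max\left\{\frac1{\gamma_k},\frac1{\gamma_k+h_k^Tg_k}\right\}\right\},$$

replaced by a fixed fraction of $1/\|h_k\|$ if $\|h_k\|\Delta_k\ge1$. The full step is tried whenever it fits in the region. Its ratio is

$$\rho_k=\frac{R_k-f(x_k+d_k)}{\|g_k\|^2/(2\gamma_k)},\qquad R_0=f_0,\quad R_k=\eta_kR_{k-1}+(1-\eta_k)f_k,$$

where $\eta_k\in[0,1)$, and $R_k\ge f_k$ by [12, Lemma 4.2]. If $\rho_k\ge\mu_1$, where $\mu_1\in(0,1)$ is a parameter, the step is accepted and $\lambda_{k+1}\ge\lambda_k$. Initially $\lambda_0=1$.

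## 3 Expansion of the Simple Conic Step

From now on $n=2$, $x=(u,v)$, $x^*=0$, $f(0)=0$, and $f$ is $C^5$ near $0$. We take $H=\mathrm{diag}(a,b)$ with $a\ne b$ and $a,b\in(0,1)$. The upper bound matches the scale of $f$ to $\gamma_0=1$. With derivatives evaluated at $0$, put

$$p=\tfrac12f_{uuv},\quad q=\tfrac12f_{uvv},\quad E_1=f_{uuuu}-f_{uuu}^2/a,\quad E_2=f_{vvvv}-f_{vvv}^2/b .$$

Unless stated otherwise, constants in $O(\cdot)$ and $\asymp$ depend only on $f$ and $M$. Every statement has a *mirror image*, obtained by exchanging the two coordinates.

In this section $r=\|x_{k-1}\|>0$ is small and $\frac12\min(a,b)\le\ell_{k-1}\le2$. Then $\sigma:=\|d_{k-1}\|\asymp r$ and $\|x_k\|=O(r)$. By (3.3) below, the bounds on $\ell_{k-1}$ persist while the iterates stay small. Set

$$z=g_{k-1}/\|g_{k-1}\|,\qquad\varphi(y)=f(x_k+yz),\qquad\varphi_j=\varphi^{(j)}(0).$$

**Lemma 3.1** *We have $F^2+AB>0$, $\|h_k\|=O(1)$, $\gamma_k=\varphi_2+O(r)$, and*

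$$\gamma_k+h_k^Tg_k=\varphi_2-\frac{\varphi_1\varphi_3}{2\varphi_2}-\frac{\sigma^2}{12}\Big(\varphi_4-\frac{\varphi_3^2}{\varphi_2}\Big)+O(r\|x_k\|+r^3). \tag{3.1}$$

*Proof* We have $A=\ell_{k-1}\sigma^2$ and $A+B=\varphi_2\sigma^2+O(\sigma^3)$. The trapezoidal rule gives $F=(A-B)/2+O(\sigma^3)$. Hence $F^2+AB=(A+B)^2/4+O(\sigma^5)$ and $\beta_k=1+O(\sigma)$. The first three claims follow, with $h_k=hz$ and $h=(\beta_k-1)/\sigma$.

Let $\psi(y)=\phi_k(yz)$ and $\chi=\varphi-\psi$, with subscripts again denoting derivatives at $0$. The function $\chi$ has double zeros at $0$ and $\sigma$, so

$$\frac{\chi_2}{2}+\frac{\chi_3\sigma}{6}+\frac{\chi_4\sigma^2}{24}=O(\sigma^3),\qquad \chi_2+\frac{\chi_3\sigma}{2}+\frac{\chi_4\sigma^2}{6}=O(\sigma^3).$$

Thus $\chi_2=\chi_4\sigma^2/12+O(\sigma^3)$ and $\chi_3=O(\sigma)$. Differentiating (1.2) gives

$$\psi_2=\gamma_k-2h\varphi_1,\qquad\psi_3=-6h\gamma_k+O(r),\qquad\psi_4=36h^2\gamma_k+O(r).$$

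Therefore $h=-\varphi_3/(6\varphi_2)+O(r)$ and $\chi_4=\varphi_4-\varphi_3^2/\varphi_2+O(r)$. Substituting into $\gamma_k+h\varphi_1=\varphi_2-\chi_2+3h\varphi_1$ proves (3.1). □

**Remark 3.2** The number $\gamma_k+h_k^Tg_k$ is the mean of $\psi''$ between $0$ and the minimizer of $\psi$. Replace $\psi$ by any model $\tilde\psi$ that has the same values and slopes at $0$ and $\sigma$ and a bounded fourth derivative near $0$. Examples are the cubic Hermite interpolant and $\varphi$ itself.

As in the proof, $\tilde\psi_2=\varphi_2+O(\sigma^2)$ and $\tilde\psi_3=\varphi_3+O(\sigma)$. The local minimizer of $\tilde\psi$ is $-\varphi_1/\varphi_2+O(r^2)$, so the corresponding mean of $\tilde\psi''$ is $\varphi_2-\varphi_1\varphi_3/(2\varphi_2)+O(\sigma^2)$. Using this mean as $\ell_k$ gives an $M$-run near $0$. Here $M$ depends on $\min(a,b)$ and on derivative bounds for $f$ and $\tilde\psi$, but not on the gap $|b-a|$.

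Let $\tau_k=f_v(x_k)/f_u(x_k)$ be the slope of the gradient. For small $x_k$, the inequality $|\tau_k|\le1$ implies $v_k=O(|u_k|)$. Whenever $v_k=O(|u_k|)$, Taylor's formula gives

$$\tau_k=\big(b+O(|u_k|)\big)\frac{v_k}{au_k}+\big(p+O(|u_k|)\big)\frac{u_k}{a}. \tag{3.2}$$

**Lemma 3.3** *Suppose $\tau=\tau_{k-1}$ satisfies $|\tau|\le1$, and let $\omega=(b-a)\tau^2/(1+\tau^2)$. Then*

$$\ell_k=a+\omega+O(r), \tag{3.3}$$

$$\ell_ku_{k+1}=(\omega+\xi)u_k-(q+O(r))v_k^2, \tag{3.4}$$

$$\ell_kv_{k+1}=(a-b+\omega+O(r))v_k-(p+O(r))u_k^2, \tag{3.5}$$

*where*

$$\xi=w_k-\frac{E_1\sigma^2}{12}+O\big((r+|\tau|)(\|x_k\|+r^2)\big)=O(r|\tau|+r^2). \tag{3.6}$$

*Proof* Let $T=f_{uuu}(0)$. We have $z=\pm(1,0)+O(|\tau|)$ and $z^THz=a+\omega$. Hence, with errors $O((r+|\tau|)\|x_k\|)$,

$$\varphi_2\approx a+\omega+Tu_k+2pv_k,\qquad \frac{\varphi_1\varphi_3}{2\varphi_2}\approx\frac{Tu_k}{2}.$$

Also $\varphi_4-\varphi_3^2/\varphi_2=E_1+O(r+|\tau|)$. By Lemma 3.1,

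$$\ell_k=a+\omega+\tfrac12Tu_k+2pv_k+\xi,$$

with $\xi$ of the first form in (3.6). From $g_k=g_{k-1}+Hd_{k-1}+O(r^2)$ we get $\|g_k^\perp\|=O(r|\tau|+r^2)$. This gives the second form in (3.6), and (3.3).

Now insert

$$f_u=au+\tfrac12Tu^2+2puv+qv^2+O(|u|^3+|v|^3),\qquad f_v=bv+pu^2+O(\|x\||v|+|u|^3)$$

into $\ell_kx_{k+1}=\ell_kx_k-g_k$. In the first component the terms $\frac12Tu_k^2$ and $2pu_kv_k$ cancel, and $O(|u_k|^3)$ is absorbed into $\xi u_k$. This proves (3.4) and (3.5). □

So the conic step removes two of the three quadratic terms in $f_u$. The remaining term $qv^2$ regenerates the first coordinate when that coordinate becomes very small.

**Corollary 3.4** *Suppose $v_k\ne0$ and that*

$$|\tau_{k-1}|,\qquad r,\qquad |u_k/v_k|,\qquad(\tau_{k-1}^2+r^2)|u_k|/v_k^2$$

*are all at most a sufficiently small $\delta$. Then*

$$\ell_k=a+O(\delta),\qquad \frac{v_{k+1}}{v_k}=\frac{a-b}{a}+O(\delta),\qquad\frac{u_{k+1}}{v_{k+1}^2}=-\frac{qa}{(a-b)^2}+O(\delta).$$

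*Proof* The first two relations follow from (3.3) and (3.5). Since $\omega+\xi=O(\tau_{k-1}^2+r^2)$, Eq. (3.4) gives $u_{k+1}=(-q/a+O(\delta))v_k^2$, and the third follows. □

## 4 Convergence Analysis

Define

$$\Lambda_1=\frac{p^2(a-2b)^2}{(b-a)^3}-\frac{E_1}{12},\qquad\Lambda_2=\frac{q^2(b-2a)^2}{(a-b)^3}-\frac{E_2}{12}.$$

**Assumption 4.1** (i) $f$ is as in Section 3, and $pq\ne0$.

(ii) $|\Lambda_1|>M\Big(1+\dfrac{b|p|}{|b-a|}\Big)$ and $|\Lambda_2|>M\Big(1+\dfrac{a|q|}{|b-a|}\Big)$.

For $M=0$ the requirement is $pq\Lambda_1\Lambda_2\ne0$. This is an open and dense condition on the Taylor coefficients.

We first describe a configuration that reproduces itself. We then show that most runs reach it.

**Definition 4.2** Put $X=|u_k|=e^{-m}$ and $Y=\tau_{k-1}^2=e^{-t}$. The index $k$ is a *$u$-turn with margin $K$* if

$$\max\left\{|\ell_{k-1}-b|,\ \Big|\frac{u_k}{u_{k-1}}-\frac{b-a}{b}\Big|,\ \Big|\frac{v_k}{u_k^2}+\frac{pb}{(b-a)^2}\Big|\right\}\le\frac1K \tag{4.1}$$

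and either $K\le t\le m-K$ (a *long* turn) or $m+K\le t\le 2m-K$ (a *short* turn). A *$v$-turn* is the mirror image.

**Lemma 4.3** *Under Assumption 4.1 there is $K_0$ with the following property. Let $k$ be a $u$-turn of an $M$-run with margin $K\ge K_0$, and let primes refer to the next turn.*

*(a) If $k$ is long, then $k+3$ is a short $v$-turn with margin $K+1$, and*
$$\|x_{k+1}\|\asymp XY,\qquad\|x_{k+2}\|\asymp X^2,\qquad X'\asymp X^2,\qquad Y'\asymp X^2Y^2.$$

*(b) If $k$ is short, then $k+2$ is a long $v$-turn with margin $K+1$, and*
$$\|x_{k+1}\|\asymp X^2,\qquad X'\asymp X^2,\qquad Y'\asymp Y^2/X^2.$$

*Proof* Here $o(1)$ refers to $K\to\infty$, uniformly over all runs. In both cases $\|x_{k-1}\|\asymp\|x_k\|\asymp X\le e^{-2K}$ and $e^KX^2\le Y\le e^{-K}$. At index $k$, Lemma 3.3 gives $|\omega|\asymp Y$ and $\xi=o(Y)$. With (4.1) this yields

$$|u_{k+1}|\asymp XY,\qquad v_{k+1}=\Big(\frac{p}{b-a}+o(1)\Big)X^2. \tag{4.2}$$

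By (3.2) and (4.1),

$$\tau_k=\Big(\frac{p(a-2b)}{(b-a)^2}+o(1)\Big)u_k. \tag{4.3}$$

(a) Now $Y\ge e^KX$. Thus $\|x_{k+1}\|\asymp XY=o(X)$ and $\tau_{k+1}=O(X/Y)$. Also $\|d_k\|=(1+o(1))X$, and

$$\|g_{k+1}^\perp\|=\frac{|f_v(x_{k+1})-\tau_kf_u(x_{k+1})|}{\sqrt{1+\tau_k^2}}=\Big(\frac{b|p|}{|b-a|}+o(1)\Big)X^2.$$

At index $k+1$, Eqs. (3.6) and (4.3) give

$$\omega+\xi=(\Lambda_1+o(1))X^2+w_{k+1}.$$

By (2.3) and Assumption 4.1(ii), $|\omega+\xi|\asymp X^2$ for every permitted $w_{k+1}$. Moreover $v_{k+1}^2=o(X^3Y)$ and $u_{k+1}^2=o(X^2)$. Hence (3.4) and (3.5) give

$$|u_{k+2}|\asymp X^3Y,\qquad|v_{k+2}|\asymp X^2.$$

At index $k+2$, the four quantities in Corollary 3.4 are $O(X/Y)$, $O(XY)$, $O(XY)$ and $O(X/Y)$. All are $O(e^{-K})$. So the mirror image of (4.1) holds at $k+3$ with tolerance $1/(K+1)$, and $X'\asymp X^2$.

Since $X^2=o(XY)$, the mirror image of (3.2) gives $1/|\tau_{k+2}|\asymp XY$. Therefore $Y'\asymp X^2Y^2$, and

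$$t'-m'=2t+O(1),\qquad 2m'-t'=2(m-t)+O(1).$$

Both are at least $2K-O(1)\ge K+1$.

(b) Now $Y\le e^{-K}X$, so $\|x_{k+1}\|\asymp X^2$. At index $k+1$, the four quantities in Corollary 3.4 are $O(X)$, $O(X)$, $O(Y/X)$ and $O(Y/X)$. So the mirror image of (4.1) holds at $k+2$ with tolerance $1/(K+1)$, and $X'\asymp X^2$.

Since $X^2=o(Y/X)$, we have $1/|\tau_{k+1}|\asymp Y/X$. Therefore $Y'\asymp Y^2/X^2$, and

$$t'=2(t-m)+O(1),\qquad m'-t'=2(2m-t)+O(1).$$

Again both are at least $K+1$. □

To reach a first turn, we compare the run with the BB sequence $\bar x_k$ for $\frac12x^THx$, started at $\bar x_0=x_0$ with a unit first stepsize. Comparison with the frozen quadratic is a standard device [5, 11]. The logarithmic variables below come from [1, 3, 4].

For $u_0v_0\ne0$ put $P_k=-\log|a\bar u_k|$, $Q_k=-\log|b\bar v_k|$ and $s_k=Q_k-P_k$. For $k\ge1$, the reciprocal stepsize is the Rayleigh quotient of $H$ at $H\bar x_{k-1}$, so

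$$P_{k+1}=P_k+\log\frac{ae^{2s_{k-1}}+b}{|b-a|},\qquad Q_{k+1}=Q_k+\log\frac{a+be^{-2s_{k-1}}}{|b-a|}. \tag{4.4}$$

In particular,

$$P_{k+1}-P_k=2\max(s_{k-1},0)+O(1),\qquad Q_{k+1}-Q_k=2\max(-s_{k-1},0)+O(1). \tag{4.5}$$

Also $s_{k+1}=s_k-2s_{k-1}$ and $s_1-s_0=\log\frac{1-a}{1-b}\ne0$. Consequently

$$s_k=\Gamma\,2^{k/2}\cos(k\theta+\theta_0),\qquad\Gamma>0,\qquad\cos\theta=1/\sqrt8 . \tag{4.6}$$

The number $2\cos2\theta=-3/2$ is not an algebraic integer, so $\theta/\pi$ is irrational.

In each quadrant we parametrize $x_0$ by $L=P_0$ and $s=s_0$. Set

$$m_k=\min(P_k,Q_k),\qquad D_k=m_k-|s_k|=\min(2P_k-Q_k,\,2Q_k-P_k).$$

Up to bounded factors, $e^{-D_k}$ is $\|\bar x_k\|^2$ divided by the smaller of $|\bar u_k|$ and $|\bar v_k|$. It measures the importance of the nonquadratic terms. Let $N$ be the first index with $D_N<0$, and let $k_L=\lfloor2\log_2L\rfloor$.

**Lemma 4.4** *Fix a compact interval $\mathcal I$. There is an integer $J$ such that the following hold.*

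*(a) For large $L$ and all $s\in\mathcal I$, we have $D_k\ge L/2$ for $k\le k_L-J$, and $N\le k_L+J$.*

*(b) For each fixed $K$, the inequalities*

$$|s_k|>K,\qquad|P_k+js_k|>K\qquad(j=-3,\dots,3,\quad|k-k_L|\le J+1) \tag{4.7}$$

*hold for all $s\in\mathcal I$ outside a set whose measure tends to zero as $L\to\infty$.*

*Proof* Constants in this proof may depend on $\mathcal I$. In particular $\Gamma\asymp1$.

(a) By (4.5) and (4.6), $D_k=L+O(2^{k/2})$. This gives the first claim for large $J$. For the second, (4.5) gives, for $k\ge2$,

$$D_k=L+\sum_{i=0}^{k-2}|s_i|-\tfrac32|s_k|+O(k)\le L+\Gamma2^{k/2}G(k\theta+\theta_0)+O(k),$$

where

$$G(y)=\sum_{i\ge2}2^{-i/2}|\cos(y-i\theta)|-\tfrac32|\cos y| .$$

Use $|\cos2\theta|=3/4$ and $\cos4\theta=1/8$, and bound the other cosines by one. This gives

$$G(0)\le1+2^{-1/2}-\tfrac18-\tfrac7{32}-\tfrac32<-\tfrac18.$$

An irrational rotation enters the nonempty open set $\{G<-1/8\}$ within a bounded number of steps from any angle. Since $2^{k_L/2}\asymp L$, we obtain $D_k<0$ for some $k\le k_L+O(1)$.

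(b) Write $s_k=\alpha_ks+\alpha_k'$. The recursion shows that $\alpha_k$ is an odd integer. It also shows that

$$(\alpha_k,\alpha_k')^T=2^{k/2}W(\cos k\theta,\sin k\theta)^T$$

for a fixed matrix $W$, which is invertible because $s_1-s_0\ne0$. Hence $|\alpha_k|+|\alpha_k'|\to\infty$, and the measure of $\{s\in\mathcal I:|s_k|\le K\}$ tends to zero. Since $\theta/\pi$ is irrational, every open interval contains the zero of $s_k$ for infinitely many $k$.

By (4.4), the function $\Phi=P_k+js_k$ of $s$ equals an affine function plus

$$\sum_{i=0}^{k-2}\log(ae^{2s_i}+b).$$

Every term is convex. Fix an interval $\mathcal I'$. If the zero of $s_i$ lies in the middle half of $\mathcal I'$, then, since $|\alpha_i|\ge1$, the derivative of the $i$th term increases across $\mathcal I'$ by at least a positive constant independent of $i$. So the increase of $\Phi'$ across $\mathcal I'$ tends to infinity with $k$, uniformly in $L$ and $j$.

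By convexity, $\{s\in\mathcal I:|\Phi|\le K\}$ consists of at most two intervals. Fix $\delta>0$ and suppose one of them has length at least $4\delta$. It then contains a grid interval $[i\delta,(i+1)\delta]$ at distance at least $\delta$ from its ends, and on this grid interval $|\Phi'|\le2K/\delta$. Only finitely many grid intervals meet $\mathcal I$, so this is impossible for large $k$. The measure of the set is therefore eventually at most $8\delta$.

Finally, (4.7) consists of a bounded number of conditions, and $k_L\to\infty$. □

**Lemma 4.5** *Let Assumption 4.1 hold. Fix $\mathcal I$, then a sufficiently large $K$. If $L$ is sufficiently large and $s\in\mathcal I$ satisfies (4.7), then every $M$-run from $x_0$ satisfies*

$$\tfrac12\le|u_k/\bar u_k|\le2,\qquad\tfrac12\le|v_k/\bar v_k|\le2\qquad(0\le k<N), \tag{4.8}$$

*and $N$ is a turn with margin $K/2$.*

*Proof* Both $D_k$ and $m_k-2|s_k|$ have the form $P_k+js_k$ with $|j|\le3$. So Lemma 4.4(a) and (4.7) give $D_k>K$ for $k<N$, and $D_N<-K$. In particular $m_k>K$ for $k<N$, so the points $\bar x_k$ are small.

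Define $\hat P_k,\hat Q_k,\hat s_k$ from the actual iterates in the same way as $P_k,Q_k,s_k$. The two sets of variables agree at $k=0$ and differ by $O(e^{-D_0})$ at $k=1$.

Assume (4.8) up to an index $k$ with $1\le k\le N-2$. By symmetry suppose $|\tau_{k-1}|\le1$. By (3.2),

$$|\tau_{k-1}|=e^{-\hat s_{k-1}}\big(1+O(e^{-D_{k-1}})\big).$$

In the notation of Lemma 3.3, we then have

$$r+\Big|\frac{\xi}{\omega}\Big|=O(e^{-D_{k-1}}),\qquad\frac{u_k^2}{|v_k|}=O(e^{-D_k}),\qquad\frac{v_k^2}{|\omega u_k|}\asymp\frac{\bar v_{k+1}^2}{|\bar u_{k+1}|}=O(e^{-D_{k+1}}).$$

Thus $\hat P$ and $\hat Q$ satisfy (4.4) with errors $O(e^{-D_{k-1}}+e^{-D_k}+e^{-D_{k+1}})$.

The difference $\hat s_k-s_k$ therefore satisfies a forced linear recursion whose characteristic roots have modulus $\sqrt2$. The increments in (4.4) are $2$-Lipschitz functions of $s_{k-1}$. Summing them gives

$$|\hat P_{k+1}-P_{k+1}|+|\hat Q_{k+1}-Q_{k+1}|\le C\sum_{i<N}2^{(N-i)/2}e^{-D_i}\le C_{\mathcal I}\left(Le^{-L/2}+e^{-K}\right).$$

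In the last step we split the sum at $i=k_L-J$ and used Lemma 4.4(a). For large $K$ and $L$ the bound is less than $\log2$. This proves (4.8) by induction.

By (4.7) and symmetry we may assume $s_{N-2}>K$. By (4.5), $2P_N-Q_N\ge D_{N-1}-O(1)>0$. Hence

$$-K>D_N=2Q_N-P_N=2Q_{N-1}-P_{N-1}-2s_{N-2}+O(1). \tag{4.9}$$

If $s_{N-1}\ge0$, the right side would be at least

$$Q_{N-2}-2s_{N-2}-O(1)=D_{N-2}-O(1)>0.$$

Therefore $s_{N-1}<-K$.

Apply Corollary 3.4 at index $N-1$. We have $|\tau_{N-2}|\asymp e^{-s_{N-2}}$, $\|x_{N-2}\|=O(|\tau_{N-2}|)$ and $|u_{N-1}/v_{N-1}|\asymp e^{s_{N-1}}$. By (4.9), the fourth quantity in the corollary is $O(e^{D_N})$. All four are thus $O(e^{-K})$, and the mirror image of (4.1) holds at $N$.

The parameters of Definition 4.2 at $N$ are $m=m_{N-1}+O(1)$ and, by the mirror image of (3.2), $t=2|s_{N-1}|+O(1)$. By (4.7) and $D_{N-1}>K$, each of $t$, $|t-m|$ and $2m-t$ exceeds $K-O(1)\ge K/2$. □

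**Theorem 4.6** *Under Assumption 4.1 there is an open set $\Omega$, of density one at $x^*$, with the following property. Every $M$-run from every $x_0\in\Omega$ is infinite, converges to $x^*$, and satisfies (1.4) with $C=C(f,M)$. Consequently*

$$\lim_{k\to\infty}\Big(\log\frac1{\|x_k-x^*\|}\Big)^{1/k}=4^{1/5}.$$

*The convergence is not Q-superlinear, and the quotient in (1.3) tends to $|b-a|$ along a subsequence.*

*Proof* For each $\mathcal I=[-i,i]$ choose $K_i\ge2K_0$ and a threshold $L_i$ as in Lemma 4.5. Let $\Omega_i$ be the set of points with $|s|<i$, $L>L_i$ and $2\log_2L\notin\mathbb Z$ that satisfy (4.7) with $K=K_i$. This set is open. Put $\Omega=\bigcup_i\Omega_i$.

In each quadrant the area element is $e^{-2L-s}\,dL\,ds/(ab)$. By Lemma 4.4(b) and Fubini's theorem, $\Omega_i$ has relative density one at $0$ in the sectors $|s|<i$. The angles of the remaining sectors tend to zero as $i\to\infty$. Hence $\Omega$ has density one.

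By Lemmas 4.5 and 4.3, every $M$-run from $\Omega$ has infinitely many turns. They are alternately long and short, and their margins tend to infinity. Starting at a long turn with parameters $(X,Y)$, five successive errors are comparable to

$$X,\qquad XY,\qquad X^2,\qquad X^2,\qquad X^4.$$

The next index is again a long turn, with parameters comparable to $X^4$ and $(X^2Y^2)^2/X^4=Y^4$. This proves (1.4). The limit follows by taking logarithms.

Along the $u$-turns $k$, we have $\|x_k\|/\|x_{k-1}\|\to|b-a|/b>0$. Also $\gamma_{k-1}=\ell_{k-1}+o(1)\to b$, while the direction of $d_{k-1}$ approaches the $u$-axis. This proves the last two claims. □

By enlarging the $K_i$ and $L_i$, we can keep all these runs inside any prescribed neighborhood of $x^*$. We use this to pass to the safeguarded algorithm.

**Theorem 4.7** *Let Assumption 4.1 hold, with $a,b>\epsilon$ and $\Delta_0\ge\|g_0\|$. Consider NASCTR, stopped only when $g_k=0$, with its own horizons or with any horizons of the form (2.4).*

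*(a) If $\max(a,b)/\min(a,b)<2-\mu_1$, the conclusions of Theorem 4.6 hold on an open set of density one at $x^*$.*

*(b) If $\eta_k\ge\eta>0$ for all $k$, they hold on an open set of positive density at $x^*$, whatever the condition number.*

*Proof* We show by induction that the algorithm produces an $M$-run with $\lambda_k\ge1$. Lemma 3.1 shows that (2.1) is not modified and that the horizons are bounded. So if $\lambda_k\ge1$ and the neighborhood is small, the full step fits in the trust region. It remains to verify $\rho_k\ge\mu_1$.

From $R_k\ge f_k$ and Taylor's formula,

$$\rho_k\ge2-\frac{g_k^THg_k}{\ell_k\|g_k\|^2}-o(1), \tag{4.10}$$

where $o(1)$ tends to zero with the size of the neighborhood. Since $\ell_k\ge\min(a,b)-o(1)$, this proves (a).

For (b), restrict $\Omega$ to the sectors $|s_0|>S$, with $S$ large. For $k=0$, (4.10) suffices because $a,b<1$. For $k=1$, the gradients $g_0$ and $g_1$ are close to the same axis, so the right side of (4.10) is close to one.

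By (4.5), $m_{i+1}\ge m_i-O(1)$ and $m_{i+2}\ge m_i+|s_i|-O(1)$. In (4.6) we have $\Gamma\ge|s_0|$, and two consecutive cosines cannot both be small. Hence, for $k\ge2$,

$$m_k\ge m_0+\max_{i\le k-2}|s_i|-O(k)\ge m_0+cS2^{k/2}-O(k)$$

with an absolute constant $c>0$. Given $\delta>0$, take $S$ large. Then (4.8) gives

$$\|x_k\|\le\delta\,\eta^{k/2}\|x_0\| \tag{4.11}$$

for $2\le k<N$.

From index $N$ on, turns are at most three steps apart, and the errors between them are $O(X)$. If the $K_i$ are large, then $X'\le\eta^{3/2}X$. Thus $\|x_k\|\le C_\eta\,\eta^{(k-N)/2}\|x_{N-1}\|$ for $k\ge N$. After increasing $S$, (4.11) holds for all $k\ge2$.

Since $f\ge0$ near $0$, we have $R_k\ge\eta^kf_0\asymp\eta^k\|x_0\|^2$. By (4.11), both $f_{k+1}$ and $\|g_k\|^2$ are $O(\delta^2\eta^k\|x_0\|^2)$. For small $\delta$ this gives $\rho_k>1$ for all $k\ge2$. □

## 5 Examples and the Order Barrier

Assumption 4.1(ii) ties $M$ to $f$. The next family satisfies it for arbitrarily large $M$, although its conditioning and its derivative bounds stay fixed. So it also covers rules whose bound $M$ is allowed to depend on those quantities.

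**Theorem 5.1** *Let $M\ge0$ and $0<\nu\le1/(20\sqrt{M+1})$, and define*

$$f_\nu(u,v)=\frac{u^2}{4}+\Big(\frac14+\frac\nu2\Big)v^2+\frac1{20}\sin u\,\sin v\,(\sin u+\sin v).$$

*Then $\frac14I\preceq\nabla^2f_\nu\preceq I$ on $R^2$, and the derivatives of each order at least two are bounded independently of $\nu$. From an open set of density one at the minimizer, every $M$-run satisfies (1.4) and has R-order exactly $4^{1/5}$.*

*If also $2\nu<1-\mu_1$, $\epsilon<\frac12$ and $\Delta_0\ge\|g_0\|$, the same is true of NASCTR with any sequence of horizons that satisfy (2.2) and have norm at most $M$.*

*Proof* The Hessian of $\sin u\sin v(\sin u+\sin v)$ has diagonal entries of modulus at most $3$ and off-diagonal entries of modulus at most $2$. Its norm is at most $5$, which gives the Hessian bounds. The higher derivatives are bounded and do not involve $\nu$.

At the minimizer $0$ we have $a=\frac12$, $b=\frac12+\nu$, $p=q=\frac1{20}$ and $E_1=E_2=0$. Since $\nu\le\frac1{20}$,

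$$|\Lambda_i|\ge\frac{(1/2-\nu)^2}{400\nu^3}>\frac1{2000\nu^3}\ge\frac{M+1}{5\nu}.$$

The right sides in Assumption 4.1(ii) are at most $M/(10\nu)$. Now apply Theorem 4.6, Theorem 4.7(a) and Remark 2.1(2). □

By Remark 3.2, a single value of $M$ covers cubic Hermite interpolation for all these functions. A single value also covers the exact restriction of $f$ to the last search line. For small $\nu$, even exact knowledge of that restriction, used as in Remark 3.2, gives the same order as the conic model.

The function in Theorem 5.1 has to depend on $M$, as the last result shows.

**Proposition 5.2** *Let $f$ satisfy Assumption 4.1 with $M=0$, and let $\Omega$ be the corresponding set in Theorem 4.6. There is $M_f$ such that, from every $x_0\in\Omega$, some $M_f$-run converges to $0$ with $\|x_{i+2}\|\asymp\|x_i\|^2$ for large $i$.*

*Proof* Follow the $0$-run to a long turn $k$ with large margin, say a $u$-turn, and take one more step. Then choose $\ell_{k+1}=f_u(x_{k+1})/u_{k+1}$, so that $u_{k+2}=0$. By (3.4), applied with $M=0$, together with (4.2) and (4.3), this needs only $w_{k+1}=O(X^2)=O(\|d_k\|^2)$. We still have $|v_{k+2}|\asymp X^2$, and $\tau_{k+1}$ is small.

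Now suppose $u_j=0\ne v_j$, with $x_{j-1}$ and $\tau_{j-1}$ small. Take $w_j=0$. By Corollary 3.4, the mirror image of (4.1) holds at $j+1$ with a small tolerance. Both $1/\tau_j$ and $1/\tau_{j+1}$ are $O(|v_j|)$.

Choose $\ell_{j+1}=f_v(x_{j+1})/v_{j+1}$. By the mirror image of (3.4) with $M=0$, this needs only $w_{j+1}=O(v_j^2)=O(\|d_j\|^2)$. It gives $v_{j+2}=0$. Since $\ell_{j+1}=b+O(|v_j|)$, the computation in (4.2) gives $|u_{j+2}|\asymp v_j^2$.

The construction now repeats with the coordinates exchanged. All constants depend only on $f$. □

## 6 Conclusions

For generic, suitably scaled functions of two variables, the full-step simple conic method has R-order exactly $4^{1/5}$ from a set of starting points of density one at the minimizer. On these runs the hypothesis of the superlinear convergence theorem in [12] fails, and so does Q-superlinear convergence. On the examples of Theorem 5.1, no choice of interpolating horizons within a prescribed bound improves the order, and neither does a more accurate model along the last step.

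The barrier applies to rules that satisfy (2.3). It does not cover stepsizes designed for two-dimensional quadratic termination, such as those in [9]. We have not determined whether (1.4) holds for almost every point of a fixed neighborhood, nor the order in higher dimensions.
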